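\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pol}{\mathcal{P}}

\begin{document}

\title{A short proof of the reduced product counts for\\ Taylor polynomials of the matrix exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bader, Blanes and Casas found that the Taylor polynomials of degrees 8, 12, 18 and 22 of the matrix exponential can be evaluated with 3, 4, 5 and 6 matrix products and real coefficients. We give a short proof that needs no machine computation and covers every real polynomial of exactly these degrees. It also gives $s+1$ products for exact degree $4s$ and $s+2$ products for exact degree $6s$. The results concern exact arithmetic, with linear combinations not counted; rounding errors are not analysed.
\end{abstract}

\section{Introduction}

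The exponential of a square matrix $A$ is commonly computed by scaling and squaring: one approximates $e^{A/2^j}$ and squares the result $j$ times \cite{higham,moler}. The approximation may be a Pad\'e approximant or a Taylor polynomial
\[
  T_n(A)=\sum_{i=0}^n \frac{A^i}{i!}.
\]
In the second case the cost is dominated by matrix products. With 3, 4, 5 and 6 products, the Paterson--Stockmeyer (PS) rule \cite{ps} reaches the degrees 6, 9, 12 and 16.

Bader, Blanes and Casas \cite{bbc17} (see also \cite{bbc19}) raised these degrees to 8, 12, 18 and 22. Their method is to choose a sequence of products with unknown coefficients and to solve the resulting nonlinear system. In \cite{bbc17} the solution is given in closed form for $T_8$ and as a list of decimals for $T_{12}$ and $T_{18}$. The case of $T_{22}$ is reported without a scheme.

Related schemes, of degree $4s$ with $s+1$ products and of degree $6s$ with $s+2$ products, are due to Sastre and his collaborators \cite{sastre18,boost,sastre21}, who also obtained coefficients for $T_{24}$ with six products. These schemes again depend on nonlinear systems, for which software is now available \cite{alonso,ibanez}. In particular, the count for degree $6s$ in \cite[Theorem 2]{ibanez} assumes that the system has a solution. Explicit formulas valid for every real polynomial of the given degree were found for degree 8 by Rubensson, Jarlebring and Lorentzon \cite{rjl}, and for degree 12 by Jarlebring and Lorentzon \cite{jl}. For degrees 18 and 22 we know of no earlier argument that avoids solving a system by computer.

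Our purpose is to obtain all these counts from one argument in which no nonlinear system has to be solved. An \emph{evaluation with $k$ products} starts from $I$ and $A$. It forms, $k$ times, the product of two real linear combinations of the matrices already obtained, and it ends with a real linear combination. The coefficients do not depend on $A$ or on its size.

\begin{theorem}
Let $s\ge1$ be an integer. A real polynomial of exact degree $n$ has an evaluation with
\begin{enumerate}
\item[(i)] $s+1$ products if $n=4s$;
\item[(ii)] $s+2$ products if $n=6s$;
\item[(iii)] $6$ products if $n=22$.
\end{enumerate}
In particular, $T_8$, $T_{12}$, $T_{18}$ and $T_{22}$ can be evaluated with $3$, $4$, $5$ and $6$ products, respectively, and $T_{24}$ with $6$.
\end{theorem}

The idea is that rescaling the variable brings any monic polynomial of degree $n$ as close as we wish to $x^n$. It is therefore enough to find one scheme for $x^n$ itself that can be perturbed in every direction. Such schemes come from factoring $u^4+4$ and $u^6-1$. The proof occupies Sections 2 and 3.

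\section{A generalized algorithm based on a difference of squares}

Let $\Pol_j$ be the space of real polynomials of degree at most $j$. Since multiplication by a scalar is free, we need only consider a monic polynomial $p$. Let its degree be $n=2m$. We look for a decomposition
\begin{equation}\label{dec}
  p=y^2-z^2+w,\qquad \deg y=m,\quad \deg z=d,\quad w\in\Pol_s.
\end{equation}
The last product of the schemes for $T_{12}$ and $T_{18}$ in \cite{bbc17} can also be read as a difference of squares. To evaluate $y$ we use a double division, as in the preconditioned algorithm of \cite{ps}.

\begin{lemma}\label{cost}
Suppose that \eqref{dec} holds with
\begin{equation}\label{degs}
  d\le 2s,\qquad 0\le m-d\le s,\qquad 2d-m-1\le s.
\end{equation}
Then $p$ has an evaluation with $s+2$ products, and with $s+1$ products if $d\le s$.
\end{lemma}

\begin{proof}
Write $z=x^sg+h$ with $g,h\in\Pol_s$. Divide $y$ by $z$, and then divide the remainder by the quotient:
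\[
  y=bz+r,\qquad r=ba+c.
\]
Here $\deg b=m-d$, $\deg r\le d-1$, $\deg a\le 2d-m-1$ and $\deg c<m-d$. Hence $a,b,c\in\Pol_s$.

Compute $A^2,\dots,A^s$ with $s-1$ products. Every element of $\Pol_s$ can now be evaluated at $A$ for free, and three more products give
\begin{equation}\label{alg}
\begin{aligned}
  Z&=A^s\,g(A)+h(A),\\
  Y&=b(A)\bigl(Z+a(A)\bigr)+c(A),\\
  p(A)&=(Y+Z)(Y-Z)+w(A).
\end{aligned}
\end{equation}
The last line holds because $Y=y(A)$ and $Z=z(A)$ commute. If $d\le s$, then $Z$ needs no product.
\end{proof}

It remains to show that \eqref{dec} can be solved. The next lemma reduces this to the single polynomial $x^n$. Its two tools are standard. One is the Jacobian test for canonical forms, which goes back to Lasker and Wakeford (see \cite{reznick}, and \cite{jl} for the use of Jacobians in the present setting). The other is the passage from a local to a global statement by scaling.

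\begin{lemma}\label{exist}
Let $n=2m$, $d\le m$ and $s\le n$. Suppose that real polynomials $y_0,z_0$ of degrees $m,d$ and $w_0\in\Pol_s$ satisfy
\[
  y_0^2-z_0^2+w_0=x^n,
\]
and that the space
\[
  V=y_0\Pol_m+z_0\Pol_d+\Pol_s
\]
contains a polynomial of each degree $0,1,\dots,n$. Then every monic real polynomial $p$ of degree $n$ has a decomposition \eqref{dec}.
\end{lemma}

\begin{proof}
Consider the map
\[
  \Phi:\Pol_m\times\Pol_d\times\Pol_s\to\Pol_n,\qquad \Phi(y,z,w)=y^2-z^2+w.
\]
It sends $(y_0,z_0,w_0)$ to $x^n$, and its derivative at this point is
\[
  L(\alpha,\beta,\gamma)=2y_0\alpha-2z_0\beta+\gamma.
\]
The image of $L$ is $V=\Pol_n$. The triples with $\deg y=m$ and $\deg z=d$ form an open set containing $(y_0,z_0,w_0)$. By the implicit function theorem, their image under $\Phi$ contains a neighbourhood of $x^n$.

Now $t^{-n}p(tx)\to x^n$ as $t\to\infty$. So for large $t$ we have $t^{-n}p(tx)=\Phi(y,z,w)$ for such a triple. This means that
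\begin{equation}\label{undo}
  p(x)=\bigl(t^m y(x/t)\bigr)^2-\bigl(t^m z(x/t)\bigr)^2+t^n w(x/t),
\end{equation}
which has the form \eqref{dec}.
\end{proof}

\section{Application to the matrix exponential}

We now prove the theorem. The starting points for Lemma~\ref{exist} come from Sophie Germain's identity and its analogue in degree six:
\begin{align}
  (u^2+2)^2-(2u)^2&=u^4+4,\label{id4}\\
  (u^3+2u)^2-(2u^2+1)^2&=u^6-1.\label{id6}
\end{align}
In each case below, \eqref{degs} is immediate from the values of $m$ and $d$, so that only the degrees occurring in $V$ need to be checked. Note that $\Pol_s$, $z_0\Pol_d$ and $y_0\Pol_m$ always supply the degrees
\begin{equation}\label{ranges}
  0,\dots,s;\qquad d,\dots,2d;\qquad m,\dots,2m.
\end{equation}

\paragraph{$k=3$ and $k=4$ products}
Let $n=4s$, $m=2s$ and $d=s$. Putting $u=x^s$ in \eqref{id4} gives
\[
  y_0=x^{2s}+2,\qquad z_0=2x^s,\qquad w_0=-4.
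\]
The ranges \eqref{ranges} cover all degrees from $0$ to $4s$. Lemmas \ref{exist} and \ref{cost} therefore prove (i). The values $s=2$ and $s=3$ give $T_8$ with three products and $T_{12}$ with four.

\paragraph{$k=5$ products}
Let $n=6s$, $m=3s$ and $d=2s$. Putting $u=x^s$ in \eqref{id6} gives
\[
  y_0=x^{3s}+2x^s,\qquad z_0=2x^{2s}+1,\qquad w_0=1.
\]
The ranges \eqref{ranges} miss only the degrees strictly between $s$ and $2s$. These are supplied by
\[
  3x^{s+i}=2x^i\,y_0-x^{s+i}z_0\in V,\qquad 0<i<s.
\]
This proves (ii). The value $s=3$ gives $T_{18}$ with five products.

\paragraph{$k=6$ products}
The value $s=4$ in (ii) gives $T_{24}$. For $n=22$, let $s=4$, $m=11$ and $d=8$. Putting $u=x^3$ in \eqref{id6} and multiplying by $x^4$ gives
\[
  y_0=x^{11}+2x^5,\qquad z_0=2x^8+x^2,\qquad w_0=x^4.
\]
The ranges \eqref{ranges} miss only the degrees $5$, $6$ and $7$. These are supplied by
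\[
  3x^{5+i}=2x^i\,y_0-x^{3+i}z_0\in V,\qquad i=0,1,2.
\]
This proves (iii) and completes the proof of the theorem. \qed

\medskip
Table~\ref{tab} compares the degrees reached. A product at most doubles the largest degree available, so the counts 3, 4 and 5 for $T_8$, $T_{12}$ and $T_{18}$ are minimal. We make no such claim for $T_{22}$ or $T_{24}$.

\begin{table}[ht]
\centering
\caption{\label{tab}Degrees reached with $k$ products.}
\medskip
\begin{tabular}{lcccc}
\toprule
$k$ & 3 & 4 & 5 & 6\\
\midrule
PS rule, any polynomial & 6 & 9 & 12 & 16\\
Schemes of \cite{bbc17}, Taylor polynomial & 8 & 12 & 18 & 22\\
Algorithm \eqref{alg}, any real polynomial of that exact degree & 8 & 12 & 18 & 22, 24\\
\bottomrule
\end{tabular}
\end{table}

Six products also suffice for every degree below 22. Up to degree 12 the PS rule does this. For $s=3$, algorithm \eqref{alg} stores $A^2$ and $A^3$, so a Horner step $p=x^iq+r$ with $\deg r<i\le3$ raises the degree by $i$ at the cost of one product. At most two such steps lead from degree 12 to the degrees $13,\dots,18$, and one step leads from degree 18 to the degrees $19,20,21$.

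\section{Computation of the coefficients and stability}

The proof is complete without this section, but it is easily made constructive. Measure a polynomial, or a triple of polynomials, by the sum of the absolute values of all its coefficients. Then $\|fg\|\le\|f\|\,\|g\|$ for polynomials $f,g$.

The polynomials of degrees $0,\dots,n$ found in Section 3 form a triangular basis of $\Pol_n$. Back substitution thus gives a linear right inverse $S$ of $L$, with rational entries. Let $K\ge1$ be a bound for its norm, and choose $t$ so large that
\[
  \varepsilon=t^{-n}p(tx)-x^n\qquad\text{satisfies}\qquad \|\varepsilon\|\le\frac1{8K^2}.
\]
For $p=n!\,T_n$ and $t>n$ we have $\|\varepsilon\|\le\sum_{j\ge1}(n/t)^j=n/(t-n)$, so $t=n(1+8K^2)$ will do. Starting from zero, iterate
\[
  (\alpha,\beta,\gamma)\longmapsto S(\varepsilon-\alpha^2+\beta^2).
\]
On the closed ball of radius $1/(4K)$ about zero, this map has values of norm at most $3/(16K)$ and Lipschitz constant at most $1/2$. The iteration therefore converges geometrically, and its limit satisfies
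\[
  \Phi(y_0+\alpha,\,z_0+\beta,\,w_0+\gamma)
  =x^n+L(\alpha,\beta,\gamma)+\alpha^2-\beta^2=x^n+\varepsilon.
\]
The leading coefficients of $y_0$ and $z_0$ change by at most $1/4$, so the degrees are preserved. Formula \eqref{undo} and the divisions in Lemma~\ref{cost} then give all the coefficients of \eqref{alg}.

These coefficients are in general different from those of \cite{bbc17}. The polynomial $T_n$ is the same, so the backward error thresholds of that paper, and its comparison of product counts with Pad\'e approximants, apply unchanged. Its experiments on rounding errors do not carry over, since a large $t$ may cause cancellation in the last line of \eqref{alg}. For floating-point work, coefficients should still be selected and tested as in \cite{bbc17,alonso,ibanez}.

\section{Concluding remarks}

The product counts of \cite{bbc17} do not depend on any special property of the exponential. They hold for every real polynomial of the same exact degree, and they follow from the two identities \eqref{id4} and \eqref{id6}. Part (ii) of the theorem also establishes, for real polynomials and with real coefficients, the count for degree $6s$ that is conditional in \cite{ibanez}, although by means of a different scheme.

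We have not tried to find the largest degree attainable with a given number of products. In particular, the evaluation of degree 20 with five products, studied in \cite{jl,beyond}, is not covered by our theorem.

\end{document}
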